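# Fold21: Private Error Feedback Without Client Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error feedback for gradient clipping was introduced to make private distributed training work on heterogeneous data. Its known variants with meaningful privacy guarantees keep a secret vector on every client. We determine, up to logarithmic factors, what can be done without secret state, when a client computes one gradient, privatizes it and forgets it. Consider smooth nonconvex problems in dimension $d$, with no global bound on gradients or heterogeneity. Matching the guarantee of $K$ steps of gradient descent under local privacy with parameter $\epsilon\le1$ takes
$$\tilde\Theta\Big(\frac{dK^2}{\epsilon^2}\,\min\Big\{K,\frac1\epsilon\Big\}\Big)$$
stateless clients. The upper bound is attained by **Fold21**, which replaces clipping by a periodic map and lets the server recover gradient differences by multiplying separately privatized bits. The lower bound covers all interactive stateless protocols. For comparison, clipping with Gaussian noise needs $\tilde\Omega(dK^3/\epsilon^2)$ clients for any choice of public shifts, and unlimited secret memory needs $\tilde\Theta(dK^2/\epsilon^2)$. Thus clipping is polynomially suboptimal for stateless clients, and at constant $\epsilon$ secret memory saves only logarithmic factors.

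## 1 Introduction

The standard way to privatize a gradient is to clip it and add Gaussian noise [1]. When clients hold different data, clipping biases the average gradient. Khirirat et al. [18] removed this bias with Clip21, in which each client clips the difference between its gradient and a running shift. This paper asks whether the shift must be a secret of the client, and what is lost if the client keeps no secret at all.

### 1.1 The problem

We study
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\tag{1}$$
starting from $x_0=0$, where client $i$ owns $f_i$. An instance is *admissible* if
$$\text{each }\nabla f_i\text{ is }L\text{-Lipschitz},\qquad f(0)-\inf f\le\Delta,\qquad\max_i\|\nabla f_i(0)\|\le B .$$
These are the assumptions of [18]. A method is *$\alpha$-accurate* if its output satisfies $\mathbf E\|\nabla f(\hat x)\|\le\alpha$ on every admissible instance. Put
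$$K:=\frac{L\Delta}{\alpha^2},\qquad M:=K+\frac B\alpha .$$
Up to constants, $K$ is the number of steps that gradient descent needs. If $B\le L\Delta/\alpha$, then $M\le2K$. We write $c,C$ for positive absolute constants whose values may change between occurrences.

### 1.2 Private optimization with stateless clients

Call a randomizer $Q$ *$\epsilon'$-private* if its Rényi divergences satisfy $D_a(Q(\cdot|g)\,\|\,Q(\cdot|g'))\le a\epsilon'^2/2$ for all $a\ge1$ and all inputs $g,g'$. This is zero-concentrated differential privacy. Every $\epsilon'$-differentially private ($\epsilon'$-DP) randomizer qualifies [8].

**Definition 1.1.** Fix $\epsilon\in(0,1]$. A *stateless protocol* collects $N$ reports. At step $t$ the server uses its randomness and all earlier reports to choose a client $i_t$, a point $x_t$, a level $\epsilon_t$ and an $\epsilon_t$-private randomizer $Q_t$. The client returns
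$$m_t\sim Q_t(\cdot\mid\nabla f_{i_t}(x_t)).$$
On every run, $\sum_{t:\,i_t=i}\epsilon_t^2\le\epsilon^2$ for each client $i$. Finally the server outputs $\hat x$.

A *clipping protocol* is a stateless protocol whose reports have the form
$$m_t=\mathrm{clip}_{\tau_t}(\nabla f_{i_t}(x_t)-v_t)+\mathcal N(0,\sigma_t^2I),\qquad\epsilon_t=2\tau_t/\sigma_t,\tag{2}$$
where $\mathrm{clip}_\tau(g):=\min\{1,\tau/\|g\|\}g$ and the server chooses $\tau_t,\sigma_t,v_t$ adaptively.

A *stateful protocol* is defined like a stateless one, except that the input of $Q_t$ is the list of all gradients that client $i_t$ has computed so far.

A stateless client may use anything computed from past reports, since the server can build it into $Q_t$. It only lacks *secret* state.

The private method of [18], DP-Clip21-GD, adds its noisy message to its shift, so the shift is public. With untruncated Gaussian noise it is a clipping protocol. So is plain DP-Clip-GD, which takes $v_t=0$. The later methods $\alpha$-NormEC [25] and Clip21-SGD2M [16] update their shifts without noise and are stateful.

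### 1.3 Public shifts do not learn

Clip21 works because each shift catches up with its client's gradient, after which clipping is inactive. Privacy prevents a public shift from doing this.

**Example 1.2.** Let client $i$ hold a fixed vector $a^i\sim\mathcal N(0,G^2I/d)$. By Lemma A.1(iii), every vector $v^i$ computed from the reports satisfies
$$\mathbf E\|a^i-v^i\|^2\ge G^2(1-\epsilon^2/d).$$
After any number of rounds, the shift is barely better than zero.

The privacy theorem of [18] runs into this obstacle. Over $T$ rounds it needs noise of size at most $\tau/6$ and of variance at least $12\tau^2\sqrt{2T\ln(1/\delta)}/\epsilon$. For $\epsilon<1$ these requirements are incompatible unless $\delta$ is close to $1$.

The example suggests that stateless clients cannot benefit from the smallness of gradient differences. We show that they can.

**Table 1.** Number of clients for accuracy $\alpha$ when $B^2\asymp L\Delta$.

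| Method | Secret state | Clients | Reference |
|---|---|---|---|
| Clip21-SGD2M | two vectors | $\tilde O(dK^3/\epsilon^2)$ | [16] |
| $\alpha$-NormEC, with accurately initialized shifts | one vector | $\tilde O(dK^2/\epsilon^2)$ | [25] |
| **Fold21-GD** | none | $\tilde O(dK^2\epsilon^{-2}\min\{K,1/\epsilon\})$ | Theorem 5.2 |
| **Every stateless protocol** | none | $\tilde\Omega(dK^2\epsilon^{-2}\min\{K,1/\epsilon\})$ | Theorem 5.4 |
| Best clipping protocol | none | $\tilde\Theta(dK^3/\epsilon^2)$ | Theorem 5.5 |
| Best stateful protocol | unlimited | $\tilde\Theta(dK^2/\epsilon^2)$ | Theorem 5.6 |

## 2 Summary of Contributions

### 2.1 Fold21-Avg: differences from separately privatized bits

Clipping is the identity near zero and saturates further out. *Folding* is the identity near zero and is periodic. Periodicity allows a folded difference to be written as the expected product of two bits, one computed from each argument. The bits can be privatized at different times and multiplied by the server. This gives a stateless method for tracking the average of slowly moving vectors (Theorem 4.3).

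### 2.2 Fold21-GD: the optimal rate for stateless clients

Combining this tracker with gradient steps gives Fold21-GD (Theorem 5.2). It satisfies pure $\epsilon$-DP, runs for $O(K)$ rounds and uploads fewer than $n$ bits in total. Theorem 5.4 shows that it is optimal among stateless protocols, up to logarithms. Together, these two theorems are our main result: the number of stateless clients needed is
$$\tilde\Theta\Big(\frac d{\epsilon^2}\big(M^2+KM\min\{M,1/\epsilon\}\big)\Big).\tag{3}$$
For $B^2\asymp L\Delta$, the best attainable accuracy is therefore, up to logarithms,
$$\alpha^2\asymp L\Delta\,\min\Big\{\Big(\frac d{n\epsilon^2}\Big)^{1/3},\Big(\frac d{n\epsilon^3}\Big)^{1/2}\Big\}.$$

### 2.3 Extension 1: Restricting to clipping

No clipping protocol improves on the exponent $1/3$, even with adaptive thresholds and a separate shift for each client (Theorem 5.5). In the worst case, the public shifts of DP-Clip21-GD gain at most logarithmic factors. Changing the randomizer gains a polynomial factor.

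### 2.4 Extension 2: Adding secret memory

As a benchmark, the same arguments give the complexity of stateful protocols (Theorem 5.6). Secret memory saves a factor of at most $\tilde O(1/\epsilon)$ in the number of clients. Remembering single bits is enough to obtain the whole saving.

## 3 Related Work

### 3.1 Relation to literature on error feedback and gradient differences

Clip21 [18] adapts EF21 [24] to clipping. Privacy guarantees for stateful variants appear in [16, 25], and [16] also treats stochastic gradients. Private variance-reduced methods [5, 22] privatize a difference of two gradients that is formed before noise is added. In our terminology this is a stateful operation. We borrow their periodic resets, which, together with normalized steps, were used in SPIDER [13]. The new point is that the difference can be formed *after* privatization.

### 3.2 Relation to literature on periodic encodings

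Correlations of randomly shifted periodic features depend only on the difference of their arguments. This fact underlies random Fourier features [23] and universal quantization [7]. Modular encodings also reduce communication when the receiver already knows a vector close to the sender's [20]. By Example 1.2, our server has no such side information, and it never decodes an individual gradient.

### 3.3 Relation to literature on local privacy over time

The protocols for evolving data in [12, 17] use secret client state. Feldman et al. [15] require the state itself to be private, as it is in our model. They prove that one counting task then suffers an error factor $\sqrt T$ over $T$ rounds. Theorem 4.3 shows that tracking slowly moving vectors avoids a comparable loss. Amorino and Gloter [3] estimate joint moments by multiplying separately privatized coordinates, at a cost of $\epsilon^{-4}$ for two coordinates. Our two-bit estimator uses the same principle.

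### 3.4 Relation to literature on lower bounds

Our hard instance is a chain of hidden directions, as in [4, 10], arranged by a recursion in the style of Klee and Minty [19]. Forcing a method to travel until the noise has grown is an idea used by Fazla et al. [14]. Our measure of progress is related to Fisher-information and score arguments in private estimation [6, 9]. Lower bounds for convex optimization through private oracles appear in [2, 21], and [5] discusses the limits of using such oracles as black boxes in the nonconvex case. Stateless protocols need an additional tool, Lemma 5.3, because reports from one client can be informative jointly even when each is nearly useless alone.

## 4 Error Feedback for Average Tracking with Folding

### 4.1 Basic properties of the folding operator

Let $\mathrm{sq}$ be the $4$-periodic function equal to $1$ on $[0,2)$ and to $-1$ on $[2,4)$. Let $\mathrm{fold}$ be the $4$-periodic function equal to $1-|t-1|$ on $[-1,3]$.

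**Lemma 4.1.** We have $\mathrm{fold}(t)=t$ for $|t|\le1$, and $|\mathrm{fold}(t)|\le|t|$ for all $t$. If $\phi$ is uniform on $[0,4)$, then for all real $a,a'$,
$$\mathbf E[\mathrm{sq}(a+\phi+1)\,\mathrm{sq}(a'+\phi)]=\mathrm{fold}(a'-a).$$

### 4.2 Estimating one difference

For a sign $b$ and $0<\eta\le1/2$, let $\mathrm{RR}_\eta(b)$ equal $b$ with probability $(1+\eta)/2$ and $-b$ otherwise. This randomized response has mean $\eta b$ and is $3\eta$-DP.

Fix $\Lambda>0$. A *probe of radius $r$* for a pair $a,a'\in\mathbb R^d$ uses independent public variables $u\sim\mathrm{Unif}\{\pm1\}^d$ and $\phi\sim\mathrm{Unif}[0,4)$, and the signs
$$b:=\mathrm{sq}\Big(\frac{\langle u,a\rangle}{\Lambda r}+\phi+1\Big),\qquad b':=\mathrm{sq}\Big(\frac{\langle u,a'\rangle}{\Lambda r}+\phi\Big).$$

- In a *two-bit probe* the client randomizes the two signs independently. The estimate is $\hat g:=\Lambda r\,\eta^{-2}\,\mathrm{RR}_\eta(b)\,\mathrm{RR}_\eta(b')\,u$.
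- In a *one-bit probe* we take $a=0$, so the server knows $b$. The estimate is $\hat g:=\Lambda r\,\eta^{-1}\,b\,\mathrm{RR}_\eta(b')\,u$.

**Lemma 4.2.** If $\|a'-a\|\le r$, both probes satisfy
$$\|\mathbf E\hat g-(a'-a)\|\le4re^{-\Lambda^2/8}.$$
Moreover, $\|\hat g\|^2=\Lambda^2r^2d/\eta^4$ for a two-bit probe, and $\|\hat g\|^2=\Lambda^2r^2d/\eta^2$ for a one-bit probe.

The error of a two-bit probe depends on the distance between $a$ and $a'$, however large the vectors themselves are.

### 4.3 Tracking the average

In round $k=0,\dots,T-1$, client $i$ sees only a vector $a_k^i$. These vectors may depend on the server's earlier estimates $v_0,\dots,v_{k-1}$. We assume
$$\|a_k^i\|\le G,\qquad\|a_k^i-a_{k-1}^i\|\le\tau.\tag{4}$$

> **Algorithm 1: Fold21-Avg**
>
> **Input:** $T,G,\tau,\epsilon$ and a reset period $q\in\{1,\dots,T\}$. Set $\Lambda^2:=8\ln(4\max\{T,G/\tau\})$.
>
> 1. Give round $k$ a batch of $n_0:=\lfloor nq/(60T)\rfloor$ probes if $q$ divides $k$, and of $n_1:=\lfloor n/(30T)\rfloor$ probes otherwise. List the probes in order of rounds.
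> 2. Assign each probe to an independent, uniformly random client. The $j$-th probe assigned to a client uses $\eta=2^{-j}\epsilon/6$.
> 3. For $k=0,\dots,T-1$:
>    - If $q$ divides $k$, let $v_k$ be the mean of the round's one-bit probes of $a_k^i$, with radius $G$.
>    - Otherwise, let $v_k$ be $v_{k-1}$ plus the mean of the round's two-bit probes of $(a_{k-1}^i,a_k^i)$, with radius $\tau$. Their first bits are collected in round $k-1$.

**Theorem 4.3.** Fold21-Avg is stateless and is $\epsilon$-DP for each client, whether or not (4) holds. If (4) holds, $n\ge60T$ and $q=\min\{T,\lceil\epsilon G/\tau\rceil\}$, then for every $k$,
$$\mathbf E\Big\|v_k-\frac1n\sum_ia_k^i\Big\|^2\le8\tau^2+\frac{C\Lambda^2d}{n\epsilon^2}\Big(G^2+TG\min\Big\{G,\frac\tau\epsilon\Big\}\Big).$$

Estimating each round's average afresh would give $TG^2$ in place of the expression in parentheses.

## 5 Error Feedback for Distributed Optimization with Folding

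### 5.1 Convergence of Fold21-GD

> **Algorithm 2: Fold21-GD**
>
> 1. Set $\tau:=\alpha/8$, $T:=\lceil64K\rceil$ and $G:=B+T\tau$. Choose $q$ as in Theorem 4.3.
> 2. For $k=0,\dots,T-1$, obtain $v_k$ from Fold21-Avg with $a_k^i=\nabla f_i(x_k)$, and set $x_{k+1}:=x_k-\frac\tau L\frac{v_k}{\|v_k\|}$, with $0/0:=0$.
> 3. Output a uniformly random $\hat x\in\{x_0,\dots,x_{T-1}\}$.

Steps have length at most $\tau/L$, so smoothness implies (4).

**Lemma 5.1 (Descent lemma).** With these steps and any estimates $v_k$, the output is $\alpha$-accurate provided that $\mathbf E\|v_k-\nabla f(x_k)\|^2\le9\tau^2$ for all $k$.

**Theorem 5.2 (Convergence result).** Let $K\ge1$. Fold21-GD is a stateless protocol, is $\epsilon$-DP for each client, and uploads fewer than $n$ bits in total. It is $\alpha$-accurate whenever
$$n\ge\frac{Cd\ln(2M)}{\epsilon^2}\big(M^2+KM\min\{M,1/\epsilon\}\big).$$

### 5.2 Optimality among stateless protocols

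Suppose that a gradient contains a small informative component $w$ on top of a large client-specific vector, which we call the mask. The next lemma bounds what one report reveals about $w$. Let $\gamma$ denote the standard Gaussian law.

**Lemma 5.3 (Masking lemma).** Let $Z$ have law $\mu$, with $D:=\mathrm{KL}(\mu\|\gamma)<\infty$. Let $w=\Pi Z$ be a block of its coordinates. Let $P$ be an orthogonal projection with $\|\Pi P\|\le\kappa\le1$. If $m\sim Q(\cdot|PZ)$, where $Q$ is $\epsilon'$-private and $\epsilon'\le1$, then
$$\mathbf E\big\|\mathbf E[w|m]-\mathbf Ew\big\|^2\le\epsilon'^2(8\kappa^2+24D).$$

The term $\kappa^2$ measures what is visible through the mask. The term $D$ measures what can be gained by combining the report with earlier ones. Privacy keeps $D$ of order $\epsilon^2$ on average, so this second route contributes $O(\epsilon^4)$ per client. That is the efficiency of a two-bit probe.

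All our lower bounds assume that, for a sufficiently large absolute constant $C$,
$$K\ge C,\qquad B\ge C\alpha,\qquad d\ge C\ln K\,\ln(nNK).\tag{5}$$
The last condition permits nearly exponentially many reports.

**Theorem 5.4 (Lower bound).** Under (5), every $\alpha$-accurate stateless protocol satisfies
$$n\ge\frac{cd}{\epsilon^2\ln^3K}\big(M^2+KM\min\{M,1/\epsilon\}\big).$$

Theorems 5.2 and 5.4 together give (3).

### 5.3 Restricting to clipping

**Theorem 5.5.** Under (5), every $\alpha$-accurate clipping protocol satisfies $n\ge cdKM^2/(\epsilon^2\ln^2K)$. Conversely, some clipping protocol is $\alpha$-accurate whenever $n\ge CdKM^2/\epsilon^2$.

### 5.4 Adding secret memory

A stateful client can keep the first sign $b$ of a probe for one round and then send $\mathrm{RR}_\eta(bb')$. This pays for randomized response only once.

**Theorem 5.6.** Under (5), every $\alpha$-accurate stateful protocol satisfies $n\ge cdM^2/\epsilon^2$. Conversely, Fold21-GD with the above change and $q=T$ is $\alpha$-accurate whenever $n\ge CdM^2\ln(2M)/\epsilon^2$.

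## 6 Conclusions, Limitations and Extensions

We have determined, up to logarithms, how many stateless clients are needed for locally private smooth nonconvex optimization. At constant $\epsilon$, such clients obtain the full benefit of error feedback. Clipping with Gaussian noise does not allow this, and folding does.

The results have several limits.

- They concern exact gradients at points chosen by the server, with $\epsilon\le1$ and the accounting of Definition 1.1.
- The two bits of a probe must be linked, so Fold21 does not apply directly to anonymous reports.
- A client that can evaluate two gradients within one report, or can store encrypted state, is not subject to Theorem 5.4. The first option is unavailable in the tracking problem of Section 4, where old values disappear.
- We have not optimized constants or run experiments.

Natural next questions are the exact logarithmic factors and the optimal rate with one stochastic gradient per report.

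# Appendix

## A Basic Inequalities and a Useful Lemma

Let $D=\mathrm{KL}(\mu\|\gamma)$ and let $e$ be a unit vector. Apply $\mathbf E_\mu h\le D+\ln\mathbf E_\gamma\exp(h)$ to linear functions $h$ and to $h=\langle e,Z\rangle^2/4$. This gives
$$\|\mathbf E_\mu Z\|^2\le2D,\qquad\mathbf E_\mu\langle e,Z\rangle^2\le4D+2.\tag{6}$$

Let $Q$ be $\epsilon'$-private with $\epsilon'\le1$, and let $\bar Q$ be any mixture of its output laws. By convexity,
$$\mathrm{KL}(Q(\cdot|g)\|\bar Q)\le\epsilon'^2/2,\qquad\chi^2(Q(\cdot|g)\|\bar Q)\le\exp(\epsilon'^2)-1\le2\epsilon'^2.\tag{7}$$

For the next lemma, let $Z^1,\dots,Z^n$ be independent standard Gaussian vectors, independent of a $\sigma$-field $\mathcal F_0$. Put $\mathcal F_t:=\sigma(\mathcal F_0,m_1,\dots,m_t)$. Assume that $(i_t,\epsilon_t,Q_t)$ is $\mathcal F_{t-1}$-measurable and obeys the budget of Definition 1.1. Assume also that the input of $Q_t$ is an $\mathcal F_{t-1}$-measurable function of $Z^{i_t}$. Let $\mu_t^i$ be the law of $Z^i$ given $\mathcal F_t$, and set
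$$D_t^i:=\mathrm{KL}(\mu_t^i\|\gamma),\qquad Y_t^i:=\mathbf E_\gamma(d\mu_t^i/d\gamma)^2\ge1 .$$

**Lemma A.1.**

(i) Given $\mathcal F_t$, the $Z^i$ are independent. Step $t$ changes only the posterior of client $i_t$.

(ii) $\mathbf E\sum_t\epsilon_t^2D_{t-1}^{i_t}\le n\epsilon^4/2$ and $\mathbf E\sum_t\epsilon_t^2Y_{t-1}^{i_t}\le3n\epsilon^2$.

(iii) $\mathbf E\|\mathbf E[Z^i|\mathcal F_N]\|^2\le\epsilon^2$ for each $i$. Consequently,
$$\mathbf E\sum_t\big\|\mathbf E[Z^{i_t}|\mathcal F_t]-\mathbf E[Z^{i_t}|\mathcal F_{t-1}]\big\|^2\le n\epsilon^2 .$$

*Proof.* The likelihood of the reports is a product of factors, each involving a single $Z^i$. This proves (i).

Let $i=i_t$, and let $\bar Q$ be the law of $m_t$ given $\mathcal F_{t-1}$. Write $Q_Z$ for the law of $m_t$ when also $Z^i=Z$. Bayes' rule gives
$$\mathbf E[D_t^i|\mathcal F_{t-1}]=D_{t-1}^i+\mathbf E_{\mu_{t-1}^i}\mathrm{KL}(Q_Z\|\bar Q),$$
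$$\mathbf E[Y_t^i|\mathcal F_{t-1}]=\mathbf E_\gamma\big[(d\mu_{t-1}^i/d\gamma)^2\big(1+\chi^2(Q_Z\|\bar Q)\big)\big].$$
So $D^i$ and $Y^i$ are submartingales. Let $\Sigma_t^i\le\epsilon^2$ be the sum of $\epsilon_{t'}^2$ over the reports of client $i$ up to time $t$. By (7), both $D_t^i-\Sigma_t^i/2$ and $Y_t^i\exp(-\Sigma_t^i)$ are supermartingales. Hence $\mathbf ED_N^i\le\epsilon^2/2$ and $\mathbf EY_N^i\le3$.

The weights $\epsilon_t^2\mathbf 1\{i_t=i\}$ are predictable. Therefore
$$\mathbf E\sum_{t:\,i_t=i}\epsilon_t^2D_{t-1}^i\le\mathbf E[\Sigma_N^iD_N^i]\le\epsilon^4/2,$$
and the same argument applies to $Y^i$. Summing over $i$ proves (ii). Part (iii) follows from (6), the bound on $\mathbf ED_N^i$, and orthogonality of martingale increments. ∎

## B Proofs of the Results in Section 4

**Proof of Lemma 4.1.** The first two properties follow from the definition. For $|t|\le2$, the signs $\mathrm{sq}(\phi)$ and $\mathrm{sq}(\phi+t)$ disagree with probability $|t|/2$. Their correlation is thus $1-|t|$, and it is $4$-periodic in $t$. Take $t=a'-a-1$. ∎

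**Proof of Lemma 4.2.** The norms are immediate. Put $X=\langle u,a'-a\rangle$. We have $\mathbf E[uX]=a'-a$, and Lemma 4.1 gives $\mathbf E\hat g=\mathbf E[u\,\Lambda r\,\mathrm{fold}(X/(\Lambda r))]$.

The two scalar factors agree when $|X|\le\Lambda r$, and otherwise differ by at most $2|X|$. The coordinates of $u$ are orthonormal random variables. By Bessel's inequality, the bias is at most
$$2\big(\mathbf E[X^2\mathbf 1\{|X|>\Lambda r\}]\big)^{1/2}\le2(3r^4)^{1/4}\big(2e^{-\Lambda^2/2}\big)^{1/4}\le4re^{-\Lambda^2/8}.$$
Here we used Cauchy–Schwarz, $\mathbf EX^4\le3r^4$ and Hoeffding's inequality. ∎

**Proof of Theorem 4.3.** Each bit is a randomized function of one current vector. The schedule does not depend on the data, and a client's total privacy loss is at most $\sum_{j\ge1}2\cdot3\cdot2^{-j}\epsilon/6=\epsilon$. This also implies the budget condition of Definition 1.1.

There are at most $n_0\lceil T/q\rceil+n_1T\le n/15$ probes. If a given probe is the $j$-th of its client, then $j-1$ is binomial with success probability $1/n$ and at most $n/15$ trials. So $\mathbf E16^{j-1}\le(1+15/n)^{n/15}\le3$. It follows that $\mathbf E\eta^{-4}\le C\epsilon^{-4}$ and $\mathbf E\eta^{-2}\le C\epsilon^{-2}$.

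Reveal the randomness of the probes, including their clients, in the listed order. The vectors $a_{k-1}^i$ and $a_k^i$ are determined by the probes of rounds before $k$. This holds although the first bits of round $k$ are collected early, because they do not enter $v_{k-1}$.

By Lemma 4.2, the conditional mean of a two-bit probe is within $\tau/T$ of $\frac1n\sum_i(a_k^i-a_{k-1}^i)$. The conditional mean of a one-bit probe is within $\tau$ of $\frac1n\sum_ia_k^i$. Summing from the last reset, the error of $v_k$ is a vector of norm at most $2\tau$ plus a sum of martingale differences. Its second moment is at most
$$8\tau^2+C\Lambda^2d\Big(\frac{G^2}{\epsilon^2n_0}+\frac{(q-1)\tau^2}{\epsilon^4n_1}\Big)\le8\tau^2+\frac{C\Lambda^2dT}{n\epsilon^2}\Big(\frac{G^2}q+\frac{(q-1)\tau^2}{\epsilon^2}\Big).\tag{8}$$
For the stated $q$ we have $G^2/q\le G^2/T+G\min\{G,\tau/\epsilon\}$. The term $(q-1)\tau^2/\epsilon^2$ vanishes if $G\le\tau/\epsilon$, and is at most $G\tau/\epsilon$ otherwise. ∎

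## C Proofs of the Upper Bounds in Section 5

**Proof of Lemma 5.1.** For all vectors $g,v$ we have $\langle g,v/\|v\|\rangle\ge\|g\|-2\|g-v\|$. By smoothness,
$$f(x_{k+1})\le f(x_k)-\frac\tau L\|\nabla f(x_k)\|+\frac{2\tau}L\|v_k-\nabla f(x_k)\|+\frac{\tau^2}{2L}.$$
Sum over $k$ and use $T\ge L\Delta/\tau^2$ to obtain
$$\mathbf E\|\nabla f(\hat x)\|\le\frac{L\Delta}{\tau T}+6\tau+\frac\tau2\le8\tau=\alpha.\qquad∎$$

**Proof of Theorem 5.2.** We have $T\le65K$ and $T\le G/\tau\le65M$. For the stated $n$, Theorem 4.3 bounds the mean squared error by $9\tau^2$. Apply Lemma 5.1. At most $2n/15$ bits are sent. ∎

**Upper bound in Theorem 5.5.** Use the steps of Algorithm 2. In each round, let every client send (2) with zero shift, threshold $G$ and $\sigma=2G\sqrt T/\epsilon$, and average the reports. Clipping is inactive, so the mean squared error is $4dTG^2/(n\epsilon^2)$. This is at most $9\tau^2$ for the stated $n$. ∎

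**Upper bound in Theorem 5.6.** The modified estimate $\Lambda r\eta^{-1}\mathrm{RR}_\eta(bb')u$ has the same mean as a two-bit probe and squared norm $\Lambda^2r^2d/\eta^2$. In (8), the term $(q-1)\tau^2/\epsilon^2$ becomes $(q-1)\tau^2$. With $q=T$, the mean squared error is at most $8\tau^2+C\Lambda^2dG^2/(n\epsilon^2)\le9\tau^2$. ∎

## D The Hard Instance

The instance hides $J$ random vectors, called keys, which must be found in order. To gain a factor of nearly $d$ for each key, we store them in only about $\log_2J$ blocks of coordinates, which are reused like the digits of a binary counter.

### D.1 Construction

Fix an integer $H\ge1$. Let $J:=2^H-1$ and $p:=\lfloor(d-1)/H\rfloor$, and assume $p\ge1$. Then $p\ge d/(2H)$. Write $x=(y_0,y_1,\dots,y_H,y_{H+1})$, where $y_0\in\mathbb R$, $y_1,\dots,y_H\in\mathbb R^p$, and $y_{H+1}$ holds any remaining coordinates.

Fix a smooth nondecreasing function $\rho$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
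$$\nu(y):=\sqrt{1+\|y\|^2},\qquad\pi(y):=\nabla\nu(y)=\frac y{\nu(y)},\qquad r_\ell:=2^{\ell/2},$$
$$R_\ell(t):=2\int_0^t\rho(8t')\big(1-\rho(t'-3r_\ell)\big)\,dt'.$$
The function $R_\ell$ is nondecreasing, vanishes for $t\le0$, has slope $2$ on $[1/8,3r_\ell]$, and is at most $8r_\ell$.

Take a complete binary tree with leaves at level $1$ and root at level $H$. Number its nodes $1,\dots,J$ in in-order: left subtree, node, right subtree. Node $k$ has level $\ell(k)$, left child $k_-$, right child $k_+$, and a key $\theta_k\in\mathbb R^p$. With $\ell=\ell(k)$, put
$$\varphi_k:=\langle\theta_k,\pi(y_\ell)\rangle,\qquad\psi_k:=\langle\mathrm{clip}_2(\theta_k),y_\ell\rangle-\nu(y_\ell)/8,$$
$$\lambda_k:=\rho(\psi_k/r_\ell-1),\qquad\omega_k:=\rho(\psi_k/r_\ell-2).$$
Say that $x$ *hits* key $k$ if $\varphi_k(x)\ge1/8$. If it does not, then $\psi_k(x)<0$.

Let $W_0:=0$ and $W_\ell:=2W_{\ell-1}+4+8r_\ell$, so that $W_\ell\le24r_\ell^2$. For the missing children of a leaf, set $\Phi:=0$ and $\Gamma:=1$. Define recursively
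$$\Gamma_k:=\omega_k\Gamma_{k_+},$$
$$\Phi_k:=(1-\lambda_k)\big[\Phi_{k_-}-\Gamma_{k_-}(2+\varphi_k)\big]+\lambda_k\big[\Phi_{k_+}-W_{\ell-1}-4\big]-R_\ell(\psi_k).\tag{9}$$
These functions depend only on $y_1,\dots,y_\ell$. Informally, $\Gamma_{k_-}=1$ means that the left subtree has been completed. The term $\varphi_k$ then pulls $y_\ell$ towards $\theta_k$, and moving far enough in that direction switches to the right subtree.

Let $\lambda_0:=\rho(y_0/J-1)$ and $U_\ell:=\sum_{l=1}^\ell\nu(y_l)$. The common part of the losses is
$$F(x):=U_{H+1}+\lambda_0\Phi_{\rm root}-\int_0^{y_0}\big(1-2\rho(t-2J)\big)\,dt .$$

When (9) is unrolled, $-(2+\varphi_k)$ appears in $F$ with the weight
$$b_k:=\lambda_0(1-\lambda_k)\Gamma_{k_-}\prod_{k'}\tilde\lambda_{k'} .$$
The product runs over the proper ancestors $k'$ of $k$. The factor $\tilde\lambda_{k'}$ is $\lambda_{k'}$ if $k$ lies in the right subtree of $k'$, and is $1-\lambda_{k'}$ otherwise.

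Draw independent standard Gaussian vectors $\vartheta_k,w_k^i\in\mathbb R^p$ and $z^i\in\mathbb R^d$. Put $\theta_k:=\sqrt{2/p}\,\vartheta_k$ and $Z^i:=(z^i,w_1^i,\dots,w_J^i)$. For parameters $s>0$ and $S=S_0+S_1>0$ with $S_0,S_1\ge0$, the loss of client $i$ is
$$F_i(x):=F(x)-s\sqrt{\tfrac2p}\sum_kb_k(x)\langle w_k^i,\pi(y_{\ell(k)})\rangle+\frac{S_0+S_1\rho(\|x\|^2/J^2)}{\sqrt d}\langle z^i,x\rangle .$$
The last term is the mask. Write $\bar F:=\frac1n\sum_iF_i$.

Call the draw *regular* if, for all $i$ and $k$,
$$1\le\|\theta_k\|\le2,\quad\|w_k^i\|\le2\sqrt p,\quad\|z^i\|\le2\sqrt d,\quad\Big\|\sum_iw_k^i\Big\|\le2\sqrt{np},\quad\Big\|\sum_iz^i\Big\|\le2\sqrt{nd}.$$
By Gaussian concentration, regularity fails with probability at most $CnJe^{-cp}$.

For a regular draw, induction gives $-W_\ell\le\Phi_k\le0$. Indeed, the first bracket in (9) lies in $[-W_{\ell-1}-4,\,0]$, and the second lies in $[-2W_{\ell-1}-4,\,-W_{\ell-1}-4]$. In particular, the first bracket is never smaller than the second.

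### D.2 Claims

**Claim D.1 (Stationary points).** For a regular draw, $\|\nabla F(x)\|<1/10$ implies that $x$ hits key $J$.

*Proof.* We show by induction on $\ell=\ell(k)$ that, for every constant $a\ge0$,
$$\Gamma_k<1\quad\Longrightarrow\quad\|\nabla(U_\ell+\Phi_k-a\Gamma_k)\|\ge1/10.\tag{10}$$
For missing children the statement is vacuous.

Drop the index $k$ from $\theta,\varphi,\psi$, and evaluate $\nu,\pi$ at $y_\ell$. The gradient with respect to $y_\ell$ is
$$g=\pi-e_1\frac{\theta-\varphi\pi}\nu-e_2\Big(\theta-\frac\pi8\Big),$$
where $e_1=(1-\lambda_k)\Gamma_{k_-}\in[0,1]$ and $e_2\ge R_\ell'(\psi)\ge0$. The bound on $e_2$ holds because $a\ge0$ and the brackets in (9) are ordered. Since $|\varphi|\le\|\theta\|$ and $\|\theta\|\ge1$,
$$-\langle g,\theta\rangle\ge-\varphi+e_1\frac{\|\theta\|^2-\varphi^2}\nu+\frac78e_2\|\theta\|,\tag{11}$$
and the last two terms are nonnegative.

*Case 1: $\psi\ge3r_\ell$.* Here $\lambda_k=\omega_k=1$, so $\Gamma_{k_+}=\Gamma_k<1$. Apply (10) for $k_+$ in the variables $y_1,\dots,y_{\ell-1}$.

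*Case 2: $1/8\le\psi<3r_\ell$.* Here $e_2\ge2$, and (11) gives $\|g\|\ge3/4$.

*Case 3: $\psi<1/8$ and $\Gamma_{k_-}<1$.* Here $\lambda_k=\omega_k=0$. Apply (10) for $k_-$ in the variables $y_1,\dots,y_{\ell-1}$, with the constant $2+\varphi\ge0$.

*Case 4: $\psi<1/8$ and $\Gamma_{k_-}=1$.* Here $e_1=1$, and $\psi=\nu\cdot(\varphi-1/8)$ gives $\varphi<1/4$. If $\varphi\le-1/4$, or if $|\varphi|<1/4$ and $\nu\le2$, the right side of (11) is at least $7/32$. Then $\|g\|\ge7/64$.

It remains to treat $|\varphi|<1/4$ and $\nu>2$. The component of $g$ orthogonal to $\theta$ is $(1+\varphi/\nu+e_2/8)\pi^\perp$, and $\|\pi^\perp\|^2\ge3/4-1/16$. Thus $\|g\|\ge1/2$. This proves (10).

If $y_0\le2J$, then $\partial F/\partial y_0\le-1$, because $\Phi_{\rm root}\le0$. So a point with $\|\nabla F\|<1/10$ has $\lambda_0=1$. By (10) with $a=0$, it has $\Gamma_{\rm root}=1$. Since $\omega_J$ is a factor of $\Gamma_{\rm root}$, the point hits key $J$. ∎

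**Claim D.2 (Regularity).** For every draw and every $x$,
$$\sum_k\big(|b_k|+\|\nabla b_k\|+\|\nabla^2b_k\|\big)\le C.\tag{12}$$
For a regular draw and every $x$,
$$\|\nabla^2F_i(x)\|\le C(H+s+S_1/J),\qquad\|\nabla F_i(0)\|\le1+2S_0,$$
$$\|\nabla\bar F(x)-\nabla F(x)\|\le C(s+S)/\sqrt n,\qquad F(x)-F(0)\ge\|x\|-CJ .$$

*Proof.* We have $\|\nabla\psi_k\|\le3$ and $\|\nabla^2\psi_k\|\le1/(8\nu)$. Also $\nu\ge r_\ell/2$ wherever $\psi_k\ge r_\ell$. Hence $\lambda_k$ and $\omega_k$ have gradients of norm at most $C/r_\ell$ and Hessians of norm at most $C/r_\ell^2$. The first two derivatives of $R_\ell(\psi_k)$ are bounded by $C$. The map $y\mapsto\langle w,\pi(y)\rangle$ and its first two derivatives are bounded by $C\|w\|$.

For a node $k$, consider the family consisting of $\Gamma_k$ and the weights of the terms $-(2+\varphi_{k'})$ in $\Phi_k$. It is obtained by multiplying the family of $k_-$ by $1-\lambda_k$, and each member of the family of $k_+$ by either $\lambda_k$ or $\omega_k\le\lambda_k$. Let $A_\ell^{(m)}$ be the supremum, over points and level-$\ell$ nodes, of the sum of the norms of the $m$-th derivatives in this family. Then
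$$A_\ell^{(0)}\le1,\qquad A_\ell^{(1)}\le A_{\ell-1}^{(1)}+\frac C{r_\ell},\qquad A_\ell^{(2)}\le A_{\ell-1}^{(2)}+\frac{CA_{\ell-1}^{(1)}}{r_\ell}+\frac C{r_\ell^2}.$$
Since $\sum_\ell1/r_\ell<\infty$, all three are bounded by an absolute constant. Multiplying by $\lambda_0$ gives (12).

Let $G_\ell$ and $G_\ell'$ be the suprema of $\|\nabla\Phi_k\|$ and $\|\nabla^2\Phi_k\|$ at level $\ell$. The brackets in (9) differ by at most $W_\ell\le24r_\ell^2$. Therefore
$$G_\ell\le G_{\ell-1}+Cr_\ell,\qquad G_\ell'\le G_{\ell-1}'+C+CG_{\ell-1}/r_\ell .$$
It follows that $G_\ell\le Cr_\ell$ and $G_\ell'\le C\ell$. The first two derivatives of $\lambda_0$ are $O(1/J)$ and $O(1/J^2)$, so $\|\nabla^2F\|\le CH$.

The function $\rho(\|x\|^2/J^2)\langle z,x\rangle$ has gradient of norm at most $C\|z\|$ and Hessian of norm at most $C\|z\|/J$. Its gradient at $0$ vanishes. Together with (12) and $\|\nabla F(0)\|=1$, this gives the three derivative bounds.

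Finally, $\nu(y)\ge\|y\|$, $\Phi_{\rm root}\ge-W_H$, and the integral in $F$ is at most $4J+2-|y_0|$. These imply the last inequality. ∎

For $1\le j\le J+1$, let $F_i^{[j]}$ be $F_i$ with $\lambda_k$, $\omega_k$ and $R_{\ell(k)}(\psi_k)$ replaced by zero for all nodes $k\ge j$.

**Claim D.3 (Chain structure).** The following hold for every draw.

(i) If $x$ hits no key $k\ge j$, then $\nabla F_i(x)=\nabla F_i^{[j]}(x)$.

(ii) For $j\le J$, the function $F_i^{[j]}$ is determined by $(\vartheta_k,w_k^i)_{k<j}$, by $z^i$, and by $\vartheta_j+sw_j^i$.

(iii) For $j\le J$ and fixed keys and $x$, the gradient $\nabla F_i^{[j]}(x)$ is affine in $Z^i$. The matrix $A_w$ multiplying $w_j^i$ satisfies $\|A_w\|\le Cs/\sqrt p$. If $A_w\ne0$, the matrix multiplying $z^i$ is $SI/\sqrt d$.

*Proof.* In (i), the deleted functions vanish near $x$.

For (ii), let $k>j$. If $k$ is a leaf, then $k-1$ is an ancestor having $k$ in its right subtree, so $b_k$ contains the factor $\lambda_{k-1}$. Otherwise $k-1$ is the rightmost leaf of the left subtree of $k$, so $\Gamma_{k_-}$ contains the factor $\omega_{k-1}$. In both cases the truncated weight $b_k$ is zero. The vectors $\vartheta_j$ and $w_j^i$ then occur only through $\langle\vartheta_j+sw_j^i,\pi(y_{\ell(j)})\rangle$.

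For (iii), the proof of (12) also applies to the truncated weights, which gives the norm bound. If $A_w\ne0$, the factor $\lambda_0$ forces $y_0>J$. The mask equals $S\langle z^i,x\rangle/\sqrt d$ near such a point. ∎

## E Accuracy Requires Information

### E.1 The ideal run

Run a protocol of any of the three types on the functions $F_i$. Regard its output as a last query $x_{N+1}$, which receives no report. Put
$$\beta:=32\ln\big(10^5(N+J+1)\big),\qquad h(\varphi):=\frac1{1+\exp(-\beta(\varphi-1/16))}.$$

The *ideal run* keeps a frontier $j$, initially $1$. When a query $x_t$ is made and $j\le J$, toss a coin with heads probability $h(\varphi_j(x_t))$. On heads, key $j$ is *passed*: increase $j$ and repeat with the same query. Stop at the first tails, or when $j=J+1$. Call the resulting frontier $j_t$. The client then uses $\nabla F_{i_t}^{[j_t]}(x_t)$ in place of its true gradient.

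The coins are a device of the analysis. They make the passing times depend smoothly on the keys.

Generate the coins from independent uniform variables. Let $\mathcal F_0$ contain these variables, the keys and the server's randomness. Then $j_t$ is $\mathcal F_{t-1}$-measurable, and Lemma A.1 applies to the ideal run. Define
$$\delta_t:=\mathbf E[w_{j_t}^{i_t}|\mathcal F_t]-\mathbf E[w_{j_t}^{i_t}|\mathcal F_{t-1}],\qquad\mathcal I:=\mathbf E\sum_{t=1}^N\|\delta_t\|^2,$$
with $\delta_t:=0$ if $j_t=J+1$.

Let $T_j$ be the index of the query at which key $j$ is passed, or $N+1$ if there is none. Then $T_j-1$ is a stopping time. Reports with $j_t<j$ do not involve the vectors $w_j^i$. By Lemma A.1(i) and orthogonality of martingale increments,
$$X_j:=\mathbf E\Big[\sum_iw_j^i\,\Big|\,\mathcal F_{T_j-1}\Big]=\sum_{t\le N:\,j_t=j}\delta_t,\qquad\mathcal I=\sum_{j=1}^J\mathbf E\|X_j\|^2.\tag{13}$$

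### E.2 The reduction

**Proposition E.1.** There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that $B\ge\alpha/c_0$ and
$$J(H+s)\le c_0K,\qquad0<s\le S\le c_0\min\{M,\sqrt n\},\qquad p\ge c_0^{-1}\ln(2nNJ).\tag{14}$$
Take $S_1=SK/M$ and $S_0=S-S_1$. Then the ideal run of every $\alpha$-accurate protocol, after the change of units below, satisfies $\mathcal I\ge Jps^2/40000$.

*Proof.* **Step 1: Change of units.** Take $c_0$ small. For a regular draw, Claim D.2 gives $\|\nabla\bar F-\nabla F\|\le1/20$ everywhere. Together with $F(x)-F(0)\ge\|x\|-CJ$, this yields $\bar F(0)-\inf\bar F\le C_1J$ for an absolute constant $C_1$.

Set
$$a:=10^7\alpha,\qquad l:=\frac\Delta{C_1aJ},\qquad f_i(x):=al\,F_i(x/l).$$
The initial gap is at most $\Delta$. The smoothness constant is at most $Ca^2(J(H+s)+S_1)/\Delta\le L$. The initial gradients have norm at most $a(1+2S_0)\le B$. So every regular draw gives an admissible instance.

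Rescaling preserves the type of a protocol. We may therefore assume that it runs on the $F_i$, and that $\mathbf E\|\nabla\bar F(\hat x)\|\le10^{-7}$ for each regular draw.

**Step 2: All keys are passed.** Couple the real and ideal runs by using the same draw and the same random seeds. Each of the following events has probability at most $10^{-5}$.

- The draw is not regular. This follows from (14).
- The draw is regular, but the real output does not hit key $J$. This follows from Markov's inequality and Claim D.1.
- Some toss gives tails with $\varphi_j\ge1/8$, or heads with $\varphi_j\le1/32$. There are at most $N+J+1$ tosses, and each has conditional probability at most $e^{-\beta/32}$ of doing so.
- Some ideal query $x_t$ hits a key $k>j_t$. By Claim D.3(ii), the run does not involve $\vartheta_k$ while the frontier is below $k$. So this event has probability at most $(N+1)Je^{-p/256}$.

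Outside these events, Claim D.3(i) shows by induction that the two runs coincide. The output hits key $J$, so the final frontier is $J+1$. Moreover, each key $j$ is passed at a query with $\varphi_j>1/32$.

Let $\pi_j^*$ be the value of $\pi(y_{\ell(j)})$ at the query that passes key $j$, or $0$ if there is none. It is $\mathcal F_{T_j-1}$-measurable and has norm at most $1$. Since $\mathbf E\|\theta_j\|^2=2$, Cauchy–Schwarz on the failure event gives
$$\mathbf E\langle\theta_j,\pi_j^*\rangle\ge\frac{1-4\cdot10^{-5}}{32}-\sqrt{8\cdot10^{-5}}\ge\frac1{64}.$$
Hence
$$\mathbf E\langle\vartheta_j,\pi_j^*\rangle\ge\sqrt p/100.\tag{15}$$

**Step 3: The cost of one key.** Fix $j$, and put
$$\xi^i:=\vartheta_j+sw_j^i,\qquad\zeta:=\vartheta_j-\frac1s\sum_iw_j^i,\qquad\sigma^2:=1+\frac n{s^2}.$$
The vector $\zeta\sim\mathcal N(0,\sigma^2I)$ is uncorrelated with every $\xi^i$, and is therefore independent of them. Also
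$$\vartheta_j=\sigma^{-2}\Big(\zeta+s^{-2}\sum_i\xi^i\Big).$$

Consider the *frozen run*, in which all tosses for key $j$ are forced to be tails. Let $\mathcal G$ be generated by the $\xi^i$, the $z^i$, the vectors $(\vartheta_k,w_k^i)_{k<j}$, the protocol's seeds, and the coin variables of earlier keys. By Claim D.3(ii), the frozen run is $\mathcal G$-measurable. The vector $\zeta$ is independent of $\mathcal G$.

Let $\pi_1,\pi_2,\dots$ be the finitely many values of $\pi(y_{\ell(j)})$ at the frozen run's tosses for key $j$. The ideal run agrees with the frozen run until its first heads for this key. Thus
$$\mathbf E[\pi_j^*|\mathcal G,\zeta]=V(\vartheta_j):=\sum_kq_k\pi_k,$$
where
$$h_k:=h\big(\sqrt{2/p}\,\langle\vartheta_j,\pi_k\rangle\big),\qquad q_k:=h_k\prod_{k'<k}(1-h_{k'}).$$
We have $h'=\beta h(1-h)$ and $h_{k'}\sum_{k>k'}q_k\le q_{k'}$. Consequently,
$$|\mathrm{div}\,V|\le\sum_k\|\nabla q_k\|\le\beta\sqrt{\tfrac2p}\sum_kq_k\Big(1+\sum_{k'<k}h_{k'}\Big)\le\frac{3\beta}{\sqrt p}.$$

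Apply Gaussian integration by parts in $\zeta$, given $\mathcal G$. The variance $\sigma^2$ cancels the factor $\sigma^{-2}$ in $\vartheta_j$, so
$$\mathbf E\langle\zeta,\pi_j^*\rangle=\mathbf E\,\mathrm{div}\,V(\vartheta_j)\le3\beta/\sqrt p\le\sqrt p/200 .$$
The last inequality uses (14). Subtracting this from (15) gives
$$\frac{s\sqrt p}{200}\le\mathbf E\Big\langle\sum_iw_j^i,\pi_j^*\Big\rangle=\mathbf E\langle X_j,\pi_j^*\rangle\le(\mathbf E\|X_j\|^2)^{1/2}.$$
Square, sum over $j$, and use (13). ∎

## F Privacy Limits Information

### F.1 Proof of Lemma 5.3

Let $U:=\mathbf E_\mu[w|PZ]$. Then
$$U=\Pi PZ+\Pi\,\mathbf E_\mu[(I-P)Z|PZ].$$
Under $\gamma$, the vector $(I-P)Z$ is standard Gaussian on $\ker P$ and is independent of $PZ$. Apply the first inequality of (6) conditionally on $PZ$, and use the chain rule for relative entropy. The second summand of $U$ then has mean squared norm at most $2D$.

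By the second inequality of (6), $\mathbf E_\mu\langle e,\Pi PZ\rangle^2\le\kappa^2(4D+2)$ for every unit vector $e$. Hence
$$\sup_{\|e\|=1}\mathbf E_\mu\langle e,U\rangle^2\le2\kappa^2(4D+2)+4D\le4\kappa^2+12D .$$

Let $\bar Q$ be the law of $m$, and let $\mathcal L_m:=\frac{dQ(\cdot|PZ)}{d\bar Q}(m)$. For fixed $m$, this is a function of $PZ$. By Bayes' rule,
$$\mathbf E[w|m]-\mathbf Ew=\mathbf E_\mu[U(\mathcal L_m-1)].$$
By Cauchy–Schwarz in each direction $e$, its squared norm is at most $(4\kappa^2+12D)\,\mathbf E_\mu(\mathcal L_m-1)^2$. The average of the last factor over $m\sim\bar Q$ equals $\mathbf E_\mu\chi^2(Q(\cdot|PZ)\|\bar Q)$. This is at most $2\epsilon'^2$ by (7). ∎

### F.2 Bounds for the three types of protocol

**Proposition F.1.** For $d\ge8$, the ideal run satisfies:

(a) $\mathcal I\le n\epsilon^2$ for stateful protocols;

(b) $\mathcal I\le Cn\epsilon^2(\epsilon^2+Hs^2/S^2)$ for stateless protocols;

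(c) $\mathcal I\le Cn\epsilon^2s^2/S^2$ for clipping protocols.

*Proof.* Part (a) follows from Lemma A.1(iii).

**Part (b).** Condition on $\mathcal F_{t-1}$, with $j_t\le J$. The gradient has the form $g_t=g+AZ^{i_t}$, with $g$ and $A$ known. It is therefore a function of $PZ^{i_t}$, where $P$ projects onto the range of $A^\top$. Let $\Pi$ select the block $w_{j_t}^{i_t}$.

If $A_w=0$, then $\Pi P=0$. Otherwise, Claim D.3(iii) gives, for every vector $u$,
$$\|\Pi A^\top u\|\le Cs\|u\|/\sqrt p,\qquad\|A^\top u\|\ge S\|u\|/\sqrt d .$$
In both cases $\|\Pi P\|^2\le\min\{1,CHs^2/S^2\}$. Lemma 5.3 yields
$$\mathbf E[\|\delta_t\|^2|\mathcal F_{t-1}]\le\epsilon_t^2\big(CHs^2/S^2+24D_{t-1}^{i_t}\big).$$
Sum over $t$, and use $\sum_t\epsilon_t^2\le n\epsilon^2$ and Lemma A.1(ii).

**Part (c).** Let $A_t$ be the matrix $A_w$ at step $t$, with $A_t:=0$ if $j_t=J+1$. It has $p$ columns, so $\|A_t\|_F^2\le Cs^2$. Let $e_t$ be the Gaussian noise in (2).

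When $A_t\ne0$, the gradient $g_t$ has a conditional density. The Jacobian $\mathcal J_t$ of $\mathrm{clip}_{\tau_t}$ at $g_t-v_t$ then exists almost surely, and $\|\mathcal J_t\|\le\tau_t/\|g_t-v_t\|$. Terms with $A_t=0$ are omitted from the sums below.

For a fixed transcript, the likelihood is a bounded, positive, Lipschitz function of the $Z^i$. By Gaussian integration by parts, the posterior mean of $w_j^i$ equals the posterior mean of the gradient of the log-likelihood with respect to $w_j^i$. Thus
$$X_j=\mathbf E\Big[\sum_{t:\,j_t=j}\sigma_t^{-2}A_t^\top\mathcal J_t^\top e_t\,\Big|\,\mathcal F_{T_j-1}\Big].$$
Given the past and all the $Z^i$, the noise $e_t$ has law $\mathcal N(0,\sigma_t^2I)$. The summands are therefore orthogonal. By Jensen's inequality and (13),
$$\mathcal I\le\mathbf E\sum_t\frac{\|\mathcal J_tA_t\|_F^2}{\sigma_t^2}\le Cs^2\,\mathbf E\sum_t\frac{\epsilon_t^2}{\|g_t-v_t\|^2}.$$

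Fix the past and let $Z^{i_t}$ have law $\gamma$. Given its $w$-blocks, $g_t-v_t$ is Gaussian with covariance $S^2I/d$. Shifting a centered Gaussian can only reduce the probability of a ball around the origin (Anderson's inequality). Hence
$$\mathbf E_\gamma\|g_t-v_t\|^{-4}\le\frac{d^2}{S^4(d-2)(d-4)}\le\frac4{S^4}.$$
Changing measure and applying Cauchy–Schwarz gives
$$\mathbf E[\|g_t-v_t\|^{-2}|\mathcal F_{t-1}]\le2(Y_{t-1}^{i_t})^{1/2}/S^2\le2Y_{t-1}^{i_t}/S^2 .$$
Lemma A.1(ii) completes the proof. ∎

## G Proofs of the Lower Bounds in Section 5

Every choice below has $J\le K$ and $H\le C\ln K$. Assumption (5) therefore implies the condition on $p$ in (14).

### G.1 Lower bound in Theorem 5.6

Take $H=J=1$ and $s=S=\frac{c_0}2\min\{K,\sqrt n\}$. Propositions E.1 and F.1(a) give
$$n\epsilon^2\ge cd\min\{K^2,n\}.\tag{16}$$

The dependence on $B$ is the familiar cost of private mean estimation [11]. We prove it in our model. Let $a=10^7\alpha$ and $s=10^{-8}\min\{B/\alpha,\sqrt n\}$. For independent standard Gaussian vectors $\vartheta,w^i\in\mathbb R^d$, put
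$$f_i(x)=\frac L2\|x\|^2-\frac a{\sqrt d}\langle\vartheta+sw^i,x\rangle .$$
By (5), with probability at least $1-10^{-5}$,
$$\tfrac34\sqrt d\le\|\vartheta\|\le2\sqrt d,\qquad\max_i\|w^i\|\le2\sqrt d,\qquad\Big\|\sum_iw^i\Big\|\le2\sqrt{nd}.$$
On this event the initial gradients have norm at most $2a(1+s)\le B$, and the gap is at most $3a^2/L\le\Delta$. So the instance is admissible.

By Markov's inequality, $\|L\hat x/a-\vartheta/\sqrt d\|\le1/5$ and the above event hold together with probability at least $1-10^{-4}$. Then $\hat u:=\hat x/\|\hat x\|$ satisfies $\langle\vartheta,\hat u\rangle\ge(\frac34-\frac25)\sqrt d$. Cauchy–Schwarz on the complement gives $\mathbf E\langle\vartheta,\hat u\rangle\ge\sqrt d/4$.

The vector $\vartheta-s^{-1}\sum_iw^i$ is centered and independent of all the $f_i$, and hence of $\hat u$. Apply Lemma A.1 with $Z^i=w^i$, and with $\vartheta$ and the server's randomness in $\mathcal F_0$. We obtain
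$$\frac{s\sqrt d}4\le\mathbf E\Big\langle\sum_iw^i,\hat u\Big\rangle\le\Big(\mathbf E\Big\|\mathbf E\Big[\sum_iw^i\Big|\mathcal F_N\Big]\Big\|^2\Big)^{1/2}\le\epsilon\sqrt n .$$
Thus
$$n\epsilon^2\ge cd\min\{B^2/\alpha^2,n\}.\tag{17}$$

Since $\epsilon\le1$ and $d$ exceeds a large constant, neither minimum in (16) and (17) can equal $n$. Therefore
$$n\ge cdM^2/\epsilon^2\ge M^2.\tag{18}$$
∎

Stateless and clipping protocols are special cases of stateful ones, so (18) holds for them too. In the remaining proofs we may therefore take $S=c_0M$ in (14).

### G.2 Proof of Theorem 5.4

By (18), only the term $KM\min\{M,1/\epsilon\}$ remains. Put $s=\epsilon S$.

If $1+s>c_0K$, then $\epsilon M\ge K/2$. In this case $KM/\epsilon\le2M^2$, and (18) suffices.

Otherwise, let $H\ge1$ be the largest integer for which $J(H+s)\le c_0K$. Maximality gives $J\ge c_0K/(6(H+s))$. Propositions E.1 and F.1(b) imply
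$$cJp\,\epsilon^2M^2\le\mathcal I\le CnH\epsilon^4 .$$
Using $p\ge d/(2H)$ and $H+s\le2H\max\{1,\epsilon M\}$, we conclude that
$$n\ge\frac{cdKM^2}{\epsilon^2H^3\max\{1,\epsilon M\}}\ge\frac{cd}{\epsilon^2\ln^3K}\,KM\min\{M,1/\epsilon\}.\qquad∎$$

### G.3 Lower bound in Theorem 5.5

Take $s=1$, and let $H$ be the largest integer for which $J(H+1)\le c_0K$. Then $J\ge cK/H$. Propositions E.1 and F.1(c) give $cJp\le Cn\epsilon^2/M^2$. Hence
$$n\ge\frac{cdKM^2}{\epsilon^2H^2}\ge\frac{cdKM^2}{\epsilon^2\ln^2K}.\qquad∎$$
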